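# One-Message Secure Computation of Randomized Functions: Exact Second-Order Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold i.i.d. inputs on finite alphabets. Bob must sample a randomized function of them after one message from Alice, without common randomness and with privacy against Bob. Data and Prabhakaran expressed the optimal rate as a minimum over an auxiliary random variable. We sharpen their theorem for every securely computable problem, with no assumption on the support of the inputs. First, the rate equals $H(W|Y)$, where $Y$ is Bob's input and $W$ is the posterior of Alice's input given Bob's input and output, and a strong converse holds. Second, when security is measured by total variation distance from a simulated execution, we determine the coefficient of $\sqrt n$ in the optimal message length at every error level in $(0,1)$. It is given by a Gaussian variational problem that does not involve the blocklength. Third, we find a necessary and sufficient condition for this coefficient to equal the Slepian–Wolf value. The condition holds for deterministic functions and for inputs with full support, but it fails in general.

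## I. Introduction

In secure two-party computation, users evaluate a function of their inputs while disclosing only what the output itself discloses. Kushilevitz [3] and Beaver [4] identified the deterministic functions for which this is possible with information-theoretic security. Kilian [5] treated randomized functions with a single receiver, and Data [6] found optimal rates when privacy is required against both users or against the sender.

Data and Prabhakaran [1] considered privacy against the receiver alone. Their main theorem says that the optimal one-message rate of a securely computable problem is $\min I(Z;U|Y)$, taken over all $U$ satisfying three Markov chains. For inputs with full support they reduced this to a conditional entropy. Data, Kurri, Ravi and Prabhakaran [2] extended the single-letter characterization to several rounds and common randomness, and also studied expected lengths under perfect security. For asymptotic security, both papers give first-order rates with weak converses.

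Finer results are known for related problems without privacy. They include the Slepian–Wolf dispersion [7], second-order results for channel resolvability [8], and a strong converse for function computation [9]. For Wyner–Ziv coding, Li and Li [10] improved the second-order achievability bound, and Zhou [11] obtained the exact term under regularity assumptions. We know of no earlier strong converse or second-order result for the problem of [1].

We obtain both. The main difficulty is that an approximately secure code need not be built from any single-letter protocol. We prove a rigidity statement (Lemma 3) for codes whose error is bounded away from one. On the part of the execution that can be simulated, Alice and the simulator can separately recover almost the same sequence of elementary perfectly secure messages. This reduces the converse to a question about Gaussian fluctuations of types.

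Several of our tools come from earlier work.

- The statistic $W$ appears in [1] for full support and is a conditional form of the dependent part in [12]. Lemma 1 is a form of double Markovity [13].
- The code combines Cuff's likelihood encoder [14] with random binning and a Poisson codebook, as in [15]. Adapting the code to the fluctuation of the source type follows [10], [11].
- The converses use a change of measure, as in [9]. Revealing one user's input on a random set of coordinates, and the other's on the rest, is borrowed from proofs of parallel repetition [16], [17].

Section II states the results. Section III proves the second-order theorem and evaluates it. Section IV proves the first-order theorem. The lemmas are proved in the appendices.

**Notation.** Logarithms are natural. For distributions, $\|\cdot\|$ is total variation distance. We write $X_S=(X_i)_{i\in S}$ for $S\subseteq[n]$, and $\Phi$ for the standard normal distribution function. The letter $p$ denotes the target distribution, its marginals and their products. Constants $C$ depend only on $p$. For a p.m.f. $q$, let $\mathsf C(q)=\operatorname{diag}(q)-qq^\top$.

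## II. Problem Definition and Statements of Results

A problem is a pair $(p_{XY},p_{Z|XY})$ on finite alphabets, where we may assume $p_X,p_Y>0$. Alice has $X^n$ and Bob has $Y^n$, drawn i.i.d. from $p_{XY}$. A code with $N$ messages consists of an encoder $P_{M|X^n}$, with $M\in[N]$, and a decoder $P_{\hat Z^n|MY^n}$.

The problem is *securely computable* if some $U$ satisfies
$$U-X-Y,\qquad Z-(U,Y)-X,\qquad U-(Y,Z)-X. \tag{1}$$
By [1, Lemma 1], this is equivalent to computability with asymptotic security.

Let $W$ be the posterior $p_{X|YZ}(\cdot|Y,Z)$, regarded as a random variable. Put $V=(Y,W)$, and let $\mathcal V$ be its support. Then $X-V-Z$ is a Markov chain. For $v=(y,w)$, define
$$h(v)=-\log p(w|y),\qquad H=\mathbb E\,h(V)=H(W|Y),\qquad \kappa^2=\operatorname{Var}h(V).$$

### A. The Rate and a Strong Converse

As in [1], let $R_S$ be the least rate at which $\|P_{X^nY^n\hat Z^n}-p_{X^nY^nZ^n}\|\to0$ and $I(M;X^n|Y^n,\hat Z^n)=o(n)$ can be achieved.

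**Theorem 1.** *For every securely computable problem, $R_S=H(W|Y)$. Moreover, any sequence of codes with*
$$\limsup_n\|P_{X^nY^n\hat Z^n}-p_{X^nY^nZ^n}\|<1,\qquad I(M;X^n|Y^n,\hat Z^n)=o(n)$$
*has $\log N_n\ge nH(W|Y)-o(n)$.*

### B. The Second-Order Rate

A leakage allowance of $o(n)$ is too coarse for terms of order $\sqrt n$: it permits giving up privacy on $n^{2/3}$ coordinates. We therefore use the standard simulation criterion, which measures correctness and privacy together.

**Definition 1.** Let
$$\delta_n(N)=\min\big\|P_{X^nY^n\hat Z^nM}-p_{X^nY^nZ^n}\,Q_{M|Y^nZ^n}\big\|,$$
where the minimum is over codes with $N$ messages and simulators $Q_{M|Y^nZ^n}$. For $\epsilon\in(0,1)$, the *second-order rate* $r_S(\epsilon)$ is the infimum of $\limsup_n(\log N_n-nH)/\sqrt n$ over sequences with $\limsup_n\delta_n(N_n)\le\epsilon$.

The answer is built from the elementary messages of perfectly secure protocols.

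**Definition 2.** An *atom* is a p.m.f. $p_u$ on $\mathcal X\times\mathcal V$ such that:

1. $p_u(y|x)=p(y|x)$ whenever $p_u(x)>0$;
2. $p_u(x|v)=p(x|v)$ whenever $p_u(v)>0$;
3. under $p_u$, $V$ is a function $v_u(Y)$ of $Y$;
4. the support $\mathcal E_u$ is the edge set of a connected bipartite graph.

We refer to the vertices and edges of this graph as those of $u$. Let $\mathcal U$ index the atoms, let $p_u^V$ be the $V$-marginal of $p_u$, and set
$$\Lambda=\Big\{\text{p.m.f.s }\lambda\text{ on }\mathcal U:\ \sum_u\lambda_up_u^V=p_V\Big\},\qquad \mathcal K=\Big\{\sum_uc_u(p_u^V-p_V):c_u\ge0\Big\}.$$

**Lemma 1.** *If $\mathcal E_{u'}\subseteq\mathcal E_u$, then $u'=u$. In particular, $\mathcal U$ is finite. The problem is securely computable if and only if $\Lambda\neq\emptyset$.*

Lemma 1 is proved in Appendix A. Write $\imath_u(v)=\log\frac{p_u(v)}{p(v)}$, define $\imath_u(x)$ and $\imath_u(y)$ in the same way, and put $D_u=\mathbb E_{p_u}\imath_u(V)$. For $(x,v)\in\mathcal E_u$, Definition 2 gives
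$$\imath_u(x)=\imath_u(v)+\log p(w|x,y),\qquad \imath_u(y)=\imath_u(v)-h(v). \tag{2}$$

We now define the Gaussian problem. A *label* is a triple $j=(\lambda,a,\ell)\in\Lambda\times\mathcal K\times\mathbb R$. Let $\gamma_\lambda$ be the law of $\Gamma=(\Gamma_u)_u$, where the vectors $\Gamma_u\in\mathbb R^{\mathcal E_u}$ are independent with laws $\mathcal N(0,\lambda_u\mathsf C(p_u))$. For $r\in\mathbb R$, put
$$
\begin{aligned}
\xi_u(x)&=\sum_v\Gamma_u(x,v), & \eta_u(v)&=\sum_x\Gamma_u(x,v),\\
\tau_X&=\sum_va(v)\,p_{X|V=v}+\sum_u\xi_u, & \tau_V&=a+\sum_u\eta_u,\\
\alpha&=\sum_u\langle\eta_u,\imath_u\rangle, & s&=\langle\tau_V,h\rangle,\qquad \beta=\alpha+r-s.
\end{aligned}
$$
Here $\langle\eta_u,\imath_u\rangle$ is a sum over the vertices $v$ of $u$.

**Definition 3.** A *strategy* consists of a probability measure $\nu$ on labels and nonnegative Borel functions $\phi(j,\xi)$ and $\psi(j,\eta)$. With $\bar\nu=\nu(dj)\gamma_\lambda(d\Gamma)$, we require for all Borel sets $F$ that
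$$\int_{\tau_X\in F}\phi\,d\bar\nu\le\mathcal N(0,\mathsf C(p_X))(F),\qquad \int_{\tau_V\in F}\psi\,d\bar\nu\le\mathcal N(0,\mathsf C(p_V))(F). \tag{3}$$
Define
$$G(r)=\sup_{\text{strategies}}\int\min\{\phi,\psi\}\,\mathbf 1\{\alpha\le\ell\le\beta\}\,d\bar\nu. \tag{4}$$

In the code that attains (4), $(\lambda,a)$ specifies the composition of a codeword and $\ell$ specifies its weight. The functions $\phi$ and $\psi$ describe the choices of Alice and of the simulator. The inequality $\alpha\le\ell$ says that the codewords cover the outputs, and $\ell\le\beta$ says that Bob can decode.

The following is the main theorem of the paper.

**Theorem 2.** *Suppose the problem is securely computable. If $\log N_n=nH+r\sqrt n+o(\sqrt n)$ and $(r,\kappa)\ne(0,0)$, then*
$$\lim_{n\to\infty}\delta_n(N_n)=1-G(r).$$
*Consequently, for every $\kappa\geq0$ and every $\epsilon\in(0,1)$,*
$$r_S(\epsilon)=\inf\{r:G(r)\ge1-\epsilon\},$$
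*and this number is finite.*

If Alice could sample $W^n$ herself, Slepian–Wolf coding would give the coefficient $\kappa\Phi^{-1}(1-\epsilon)$. In general she cannot, because $W$ depends on $Y$. The next theorem says exactly when this has a cost. Define
$$\sigma^2=\min_{\lambda\in\Lambda,\ \theta\in[0,1]}\ \sum_u\lambda_u\,\mathbb E_{p_u}\operatorname{Var}_{p_u}\big(\imath_u(V)-\theta h(V)\,\big|\,X\big).$$
Call the problem *balanced* if $\sigma=0$. Since atoms are connected, this means that for some $\lambda\in\Lambda$ and $\theta\in[0,1]$, the function $\imath_u-\theta h$ is constant on each atom with $\lambda_u>0$.

**Theorem 3.** *Suppose the problem is securely computable.*

1. *If it is balanced, then $r_S(\epsilon)=\kappa\,\Phi^{-1}(1-\epsilon)$ for every $\epsilon\in(0,1)$.*
2. *If it is not balanced, then $r_S(\epsilon)>\kappa\,\Phi^{-1}(1-\epsilon)$ for every $\epsilon\in(0,1)$. If also $\kappa=0$, then $r_S(\epsilon)\ge\sqrt{2\pi}\,\sigma(1-\epsilon)$.*
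3. *It is balanced whenever $p_{XY}$ has full support or $Z$ is a function of $(X,Y)$.*

**Remark 1.** Section III-A gives unbalanced examples. For unbalanced problems, (4) is an exact but infinite-dimensional formula, and we do not have a closed form for it.

## III. Proof of Theorem 2

We may take Bob's output to be $V^n$. Indeed, the map $(y,z)\mapsto v$, extended arbitrarily to pairs of probability zero, turns a code and simulator for $Z^n$ into a code and simulator for $V^n$. The channel $p(z|v)$ does the reverse. Neither operation increases total variation. We therefore compare the *real* and *ideal* laws
$$
\begin{aligned}
P(m,x^n,v^n)&=p(x^n,y^n)P(m|x^n)P(w^n|m,y^n),\\
Q(m,x^n,v^n)&=p(x^n,v^n)Q(m|v^n).
\end{aligned}\tag{5}
$$
The quantity $1-\delta_n(N)$ is the largest possible overlap $\sum\min\{P,Q\}$.

The Gaussian variables have empirical counterparts. Suppose $(x_i,v_i)\in\mathcal E_{u_i}$ for all $i\in[n]$. Let $n_u$ and $n_u(x,v)$ count the occurrences of $u$ and of $(u,x,v)$, and set
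$$\lambda_u=\frac{n_u}n,\qquad a=\frac1{\sqrt n}\sum_un_u(p_u^V-p_V),\qquad \Gamma_u(x,v)=\frac{n_u(x,v)-n_up_u(x,v)}{\sqrt n}. \tag{6}$$
Then $\xi$ depends only on $(u^n,x^n)$, and $\eta$ only on $(u^n,v^n)$. The vectors $\tau_X$ and $\tau_V$ are $\sqrt n$ times the deviations of the types of $x^n$ and $v^n$ from $p_X$ and $p_V$. Also,
$$\sum_i\imath_{u_i}(v_i)=\sum_iD_{u_i}+\sqrt n\,\alpha,\qquad \sum_ih(v_i)=nH+\sqrt n\,s. \tag{7}$$

**Achievability:** We begin with a finite-blocklength bound. Let $\rho$ be a probability measure on a standard Borel space of *words*. A word $b$ carries a sequence $u^n\in\mathcal U^n$, a real *level* $L$, and functions $\phi_b:\mathcal X^n\to[0,B]$ and $\psi_b:\mathcal V^n\to[0,B]$. Assume that $L$ is bounded. Write $p_b=\prod_ip_{u_i}$ and $\imath_b=\log(p_b/p)$, and put
$$\bar P(x^n)=\int p_b(x^n)\phi_b(x^n)\,d\rho,\qquad \bar Q(v^n)=\int p_b(v^n)\psi_b(v^n)\,d\rho,$$
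$$\epsilon_X=\sum_{x^n}\big(\bar P(x^n)-p(x^n)\big)^+,\qquad \epsilon_V=\sum_{v^n}\big(\bar Q(v^n)-p(v^n)\big)^+.$$

**Lemma 2.** *For every $N$ and $g>0$,*
$$
\begin{aligned}
1-\delta_n(N)\ge{}&\int\mathbb E_{p_b}\Big[\min\{\phi_b,\psi_b\}\,\mathbf 1\big\{\imath_b(V^n)+g\le L\le\imath_b(Y^n)+\log N-g\big\}\Big]d\rho\\
&-2\epsilon_X-\epsilon_V-2Be^{-g/2}-e^{-g}.
\end{aligned}
$$

The proof is in Appendix B. Now fix $\varepsilon>0$ and a strategy whose value in (4) is $G_0$.

*Step 1: making the inequalities strict.* Let $\mu=\min\{\phi,\psi\}\mathbf 1\{\alpha\le\ell\le\beta\}\bar\nu$. By (3), the law of $s$ under $\mu$ is at most $\mathcal N(0,\kappa^2)$. Since $(r,\kappa)\ne(0,0)$, it follows that $\mu(\alpha=\beta)=0$.

For a fixed label, each of $\alpha$ and $\beta$ is either almost surely constant or has a density. Put $\ell'=\ell+2t$ if $\alpha=\ell$ almost surely. Failing that, put $\ell'=\ell-2t$ if $\beta=\ell$ almost surely. For all other labels put $\ell'=\ell$. Then $\mu$-almost every point satisfies $\alpha+t<\ell'<\beta-t$ for all small $t>0$.

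Fix a small $t$ and truncate $\ell'$ to a large bounded interval, losing at most $\varepsilon$ in total. Replace $\phi$ and $\psi$ by bounded, continuous, nonnegative functions of the same arguments, each within $\varepsilon$ in $L^1(\bar\nu)$. Then
$$\int\min\{\phi,\psi\}\,\mathbf 1\{\alpha+t<\ell'<\beta-t\}\,d\bar\nu\ge G_0-3\varepsilon, \tag{8}$$
and each inequality in (3) holds up to an added measure of mass at most $\varepsilon$.

*Step 2: the words.* Fix $\lambda^0\in\Lambda$ and a small $\vartheta>0$. Let $n_0=\lceil\vartheta n\rceil$ and $n_1=n-n_0$. To draw a word, first draw $j\sim\nu$ and write $a=\sum_uc_u(p_u^V-p_V)$, with $c\ge0$ chosen measurably. Form a first block of $n_1$ atoms with counts
$$n_u=\lambda_u\Big(n_1-\sqrt{n_1}\sum_{u'}c_{u'}\Big)+c_u\sqrt{n_1}+O(1).$$
For each $j$ this is possible once $n$ is large; for smaller $n$ use arbitrary counts. The empirical $\lambda$ and $a$ of this block converge to those of $j$. Append a second block of $n_0$ atoms drawn i.i.d. from $\lambda^0$, and permute all $n$ positions uniformly. The word records all these choices.

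Compute $\Gamma$ by (6) on the first block, with $n_1$ in place of $n$, and set
$$\phi_b=\phi(j,\xi),\qquad \psi_b=\psi(j,\eta),\qquad L=\sum_{i=1}^nD_{u_i}+\sqrt{n_1}\,\ell'(j).$$
For each $j$, the central limit theorem shows that $\Gamma$ converges in law to $\gamma_\lambda$ under $p_b$.

*Step 3: the marginals.* We claim that $\limsup_n\epsilon_X\le\varepsilon$. Both $\bar P$ and $p_{X^n}$ are permutation invariant, so it suffices to compare the measures they induce on letter counts. These are
$$\pi_n*\operatorname{Mult}(n_0,p_X)\quad\text{and}\quad\operatorname{Mult}(n_1,p_X)*\operatorname{Mult}(n_0,p_X),$$
where $\pi_n$ is the $\phi$-weighted measure of the counts in the first block. After centering and scaling by $\sqrt{n_1}$, the measures $\pi_n$ and $\operatorname{Mult}(n_1,p_X)$ converge weakly to the two sides of the first inequality in (3).

Translating $\operatorname{Mult}(n_0,p_X)$ by an integer vector $k$ with zero sum moves it by at most $C\|k\|_1/\sqrt{n_0}$ in total variation. To see this for a unit transfer between two letters, condition on the sum of their counts and use unimodality of the binomial law. The general case follows by the triangle inequality.

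Cover all but $\omega$ of the limiting mass by finitely many disjoint cells of diameter at most $\omega$, whose boundaries are null for both limits. In each cell, match as much mass of $\pi_n$ as possible with mass of $\operatorname{Mult}(n_1,p_X)$. The unmatched mass of $\pi_n$ is at most $\varepsilon+\omega+o(1)$. After convolution, the matched parts differ by $O(\omega/\sqrt\vartheta)$. Letting $\omega\to0$ proves the claim. The same argument gives $\limsup_n\epsilon_V\le\varepsilon$.

*Step 4: the main term.* By (2) and (7),
$$
\begin{aligned}
\imath_b(V^n)&=\sum_iD_{u_i}+\sqrt{n_1}\,(\alpha+e_1),\\
\imath_b(Y^n)+\log N_n&=\sum_iD_{u_i}+\sqrt{n_1}\,\big(\beta+e_2+O(\vartheta)+o(1)\big).
\end{aligned}
$$
The terms $e_1,e_2$ come from the second block and have mean zero and variance $O(\vartheta)$. Apply Lemma 2 with $g=n^{1/4}$. Chebyshev's inequality controls $e_1$ and $e_2$. Weak convergence for each $j$, Fatou's lemma in $j$, and (8) then give
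$$\liminf_n\big(1-\delta_n(N_n)\big)\ge G_0-6\varepsilon-O(B\vartheta/t^2).$$
Let $\vartheta\to0$, then $\varepsilon\to0$, and take the supremum over strategies.

**Converse:** The key step is the following lemma, proved in Appendix C.

**Lemma 3 (rigidity).** *Assume $\Lambda\neq\emptyset$ and fix $c>0$. Let $P,Q$ have the form (5), and let $\tilde P$ be a probability law with $c\tilde P\le\min\{P,Q\}$. There are maps $u^A(m,x^n)$ and $u^B(m,v^n)$ into $\mathcal U^n$ such that, with $\tilde P$-probability $1-o(1)$, all but at most $5n^{1/4}$ indices satisfy*
$$u_i^A=u_i^B\quad\text{and}\quad(X_i,V_i)\in\mathcal E_{u_i^A}.$$
*The maps can be chosen so that $x_i$ is always a vertex of $u^A_i$ and $v_i$ is always a vertex of $u_i^B$.*

Take optimal codes and simulators, and pass to a subsequence on which the overlap tends to its limit superior $G_1$. We may assume $G_1>0$. Let $\tilde P$ be $\min\{P,Q\}$ normalized, and apply Lemma 3.

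*Step 1: two sets of statistics.* Compute $(\lambda^A,a^A,\Gamma^A)$ by (6) from the triples $(u^A_i,X_i,v_{u_i^A}(Y_i))$. Compute $(\lambda^B,a^B,\Gamma^B)$ from the triples $(u_i^B,X_i,V_i)$. Put
$$
\begin{aligned}
\sqrt n\,\ell^A&=\sum_i\big(\imath_{u_i^A}(X_i)-D_{u_i^A}\big)-\log P(M|X^n),\\
\sqrt n\,\ell^B&=\sum_i\big(\imath_{u_i^B}(V_i)-D_{u_i^B}\big)-\log Q(M|V^n).
\end{aligned}
$$
Write $j^A=(\lambda^A,a^A,\ell^A)$, and similarly $j^B$. Then $(j^A,\xi^A)$ is a function of $(M,X^n)$, and $(j^B,\eta^B)$ is a function of $(M,V^n)$.

Let $g=n^{1/3}$. With $\tilde P$-probability $1-o(1)$,
$$
\begin{gathered}
\Big|\log\frac{P(M,X^n,V^n)}{Q(M,X^n,V^n)}\Big|\le g,\qquad \log\frac{P(M,V^n)}{Q(M,V^n)}\le g,\\
P(M|Y^n)\ge\frac{e^{-g}}{N_n},\qquad P(W^n|M,Y^n)\ge e^{-g}.
\end{gathered}\tag{9}
$$
Indeed, each way of violating the first three bounds has probability at most $e^{-g}$ under $P$ or under $Q$. For the fourth, Lemma 3 places $V^n$, with $\tilde P$-probability $1-o(1)$, in a Hamming ball that is determined by $(M,X^n,Y^n)$ and has $\exp O(n^{1/4}\log n)$ points. The $P$-probability of being in this ball and violating the bound is at most $e^{-g}$ times its size.

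By (2), (5) and Lemma 3, with $\tilde P$-probability $1-o(1)$,
$$\sqrt n(\ell^A-\ell^B)=-\log\frac{P(M,X^n,V^n)}{Q(M,X^n,V^n)}+\log P(W^n|M,Y^n)+O(n^{1/4}).$$
The counts in (6) differ by only $O(n^{1/4})$. Hence
$$(j^A,\Gamma^A)-(j^B,\Gamma^B)\to0\quad\text{in }\tilde P\text{-probability}. \tag{10}$$
The last three bounds in (9) also give
$$0\le-\log Q(M|V^n)\le\log N_n-\sum_ih(V_i)+3g.$$
By (7), this reads
$$\alpha^B\le\ell^B\le\beta^B+o(1). \tag{11}$$

*Step 2: tightness.* Let $\mathcal H_u$ be the space of zero-sum vectors on $\mathcal E_u$, with inner product $\sum\Gamma_u\Gamma'_u/p_u$. Under $\gamma_\lambda$, the vector $\Gamma_u$ is isotropic in $\mathcal H_u$ with variance $\lambda_u$. The maps
$$(\Pi_X\Gamma)_u(x,v)=\xi_u(x)p_u(v|x),\qquad(\Pi_V\Gamma)_u(x,v)=\eta_u(v)p_u(x|v)$$
are orthogonal projections. If both fix $\Gamma_u$, then $\Gamma_u/p_u$ is a function of $x$ alone and also of $v$ alone. It is constant by connectedness, and hence zero. Thus the two kernels span each $\mathcal H_u$, and
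$$|\Gamma_u|\le C\big(|(\Gamma-\Pi_X\Gamma)_u|+|(\Gamma-\Pi_V\Gamma)_u|\big). \tag{12}$$

Under $P$, given $(M,X^n)$, the vector $\Gamma^A-\Pi_X\Gamma^A$ is a sum of $n$ independent centered vectors of size $O(n^{-1/2})$. The same is true of $\Gamma^B-\Pi_V\Gamma^B$ under $Q$, given $(M,V^n)$. Both are therefore tight under $\tilde P$. By (10) and (12), so is $\Gamma^B$. Since $\tau_V^B$ is tight under $Q$, the vector $a^B$ is tight under $\tilde P$. Finally, (11) makes $\ell^B$ tight.

*Step 3: limits.* Along a further subsequence, the law of $(j^B,\Gamma^B)$ under $\min\{P,Q\}$ converges weakly to a measure $\mu$ of mass $G_1$. Along a further one, the laws of $(j^A,\Gamma^A)$ under $P$ and of $(j^B,\Gamma^B)$ under $Q$ converge vaguely to $P_\infty$ and $Q_\infty$. These limits have the following properties.

- Their labels lie in $\Lambda\times\mathcal K\times\mathbb R$. This holds because $\mathcal K$ is closed and $\sum_u\lambda_up_u^V-p_V=a/\sqrt n$ in (6).
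- By (10), $\mu\le P_\infty$ and $\mu\le Q_\infty$. By (11), $\mu$ is carried by $\{\alpha\le\ell\le\beta\}$.
- The law of $\tau_X$ under $P_\infty$ is at most $\mathcal N(0,\mathsf C(p_X))$. The law of $\tau_V$ under $Q_\infty$ is at most $\mathcal N(0,\mathsf C(p_V))$.
- Under $P_\infty$, given $(j,\xi)$, the vector $\Gamma-\Pi_X\Gamma$ has the law that it has under $\gamma_\lambda$. The same holds for $\Gamma-\Pi_V\Gamma$ under $Q_\infty$, given $(j,\eta)$.

For the last property, the conditional covariance of $\Gamma^A-\Pi_X\Gamma^A$ is linear in the frequencies $\lambda_up_u(x)+\xi_u(x)/\sqrt n$. The central limit theorem for bounded summands therefore applies uniformly on compact sets of $(j,\xi)$. Testing against continuous functions of compact support gives the assertion. The argument for $Q_\infty$ is identical.

*Step 4: extracting a strategy.* Choose a probability measure $\nu$ with respect to which the label marginals of $P_\infty$ and $Q_\infty$ are absolutely continuous. We claim that $\mu\ll\bar\nu$.

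Disintegrate over $j$. For almost every $j$, (12) shows that $\mu_j$ is carried by $\mathcal H=\bigoplus_{\lambda_u>0}\mathcal H_u$. Since $\mu\le P_\infty$, the measure $\mu_j$ has Lebesgue densities along the cosets of $\mathcal H\cap\ker\Pi_X$. Translation of $\mu_j$ along this subspace is therefore continuous in total variation. Since $\mu\le Q_\infty$, the same holds along $\mathcal H\cap\ker\Pi_V$. The two subspaces span $\mathcal H$, so all translations are continuous. Thus $\mu_j$ is the total variation limit of its mollifications and has a density on $\mathcal H$. This proves the claim.

By the last property in Step 3, the part of $P_\infty$ that is absolutely continuous with respect to $\bar\nu$ has a density of the form $\phi(j,\xi)$. Likewise, that of $Q_\infty$ has a density $\psi(j,\eta)$. The third property gives (3), and the second gives
$$\mu\le\min\{\phi,\psi\}\,\mathbf 1\{\alpha\le\ell\le\beta\}\,\bar\nu.$$
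Hence $G_1\le G(r)$, which proves the limit formula.

The expression for $r_S(\epsilon)$ follows because $\delta_n$ and $G$ are monotone. It remains to check finiteness. Let $S\sim\mathcal N(0,\kappa^2)$. Since $\alpha\le\beta$ means $s\le r$, (3) gives
$$G(r)\le\Pr(S\le r). \tag{13}$$

For a lower bound, fix $\lambda\in\Lambda$ and take $\phi=\psi=1$. Let $a$ be centered Gaussian with the covariance of the random vector $p_U^V$, where $U\sim\lambda$. Then $a\in\mathcal K$: the relation $\sum_u\lambda_u(p_u^V-p_V)=0$ puts the span of $\{p_u^V-p_V:\lambda_u>0\}$ inside $\mathcal K$. By the law of total covariance, (3) holds with equality, whatever function of $a$ is used for $\ell$. We call this a *plain strategy*. Taking $\ell=r/2$ shows that $G(r)\to1$ as $r\to\infty$. ∎

### A. Balanced and Unbalanced Problems: Proof of Theorem 3

*Part 1.* Let $(\lambda,\theta)$ witness balance. Under $\gamma_\lambda$ we have $\alpha=\theta(s-\langle a,h\rangle)$. Use the plain strategy with $\ell=\theta(r-\langle a,h\rangle)$. Then $\ell-\alpha=\theta(r-s)$, which lies in $[0,r-s]$ whenever $s\le r$. So (13) is an equality.

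*Part 2.* Fix a strategy and condition on $(j,\xi)$. For each $\theta\in[0,1]$, the variable $\alpha+\theta(\beta-\alpha)$ is Gaussian with variance at least $\sigma^2$. Let $\Theta$ be independent and uniform on $[0,1]$. The law of $\alpha+\Theta(\beta-\alpha)$, restricted to $\{\alpha<\beta\}$, has density
$$F(l)=\mathbb E\left[\frac{\mathbf 1\{\alpha<l<\beta\}}{r-s}\,\middle|\,j,\xi\right].$$
Thus $F\le1/(\sqrt{2\pi}\sigma)$ almost everywhere. By Fatou's lemma $F$ is lower semicontinuous, so the bound holds everywhere, and in particular at $l=\ell$. The events $\alpha=\ell$ and $\beta=\ell$ are null because $\sigma>0$.

For $t>0$ and $s<r$, we have $1\le\big(1-\frac t{r-s}\big)^++\frac t{r-s}$. Insert this in (4). Bound the first term using $\psi$ and (3), and the second using the bound on $F$ and $\int\phi\,d\bar\nu\le1$. This gives
$$G(r)\le\mathbb E\Big[\Big(1-\frac t{r-S}\Big)\mathbf 1\{S<r-t\}\Big]+\frac t{\sqrt{2\pi}\,\sigma}. \tag{14}$$

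Suppose $\kappa>0$. The expectation in (14) equals
$$\Pr(S<r)-t\,\mathbb E\Big[\min\Big\{\frac1t,\frac1{r-S}\Big\}\mathbf 1\{S<r\}\Big],$$
and the last expectation diverges as $t\to0$. At $r=\kappa\Phi^{-1}(1-\epsilon)$, some $t$ therefore makes the right side of (14) less than $1-\epsilon$. That side is continuous in $r$, which proves the strict inequality.

Suppose $\kappa=0$. For $r>0$, taking $t=r$ gives $G(r)\le r/(\sqrt{2\pi}\sigma)$, which proves the stated bound.

*Part 3.* If $p_{XY}$ has full support, any vertex $v$ of an atom determines $p_u(x)\propto p(x|v)/p(y|x)$, and hence the whole atom. If $Z$ is deterministic, every atom is a connected component of the support of $p_{XV}$. In both cases distinct atoms share no vertex $v$. So $p(v)=\lambda_up_u(v)$ on each atom with $\lambda_u>0$, and $\imath_u$ is constant there. Take $\theta=0$. ∎

**Example 1 ($n$ fair bits cost $n+\Theta(\sqrt n)$ bits).** Let $(X,Y)$ be uniform on $\{(0,1),(1,1),(0,2),(2,2)\}$. Let $Z$ be $\mathbf 1\{X=Y\}$ flipped with probability $b_Y$, where $0<b_1<b_2<1/2$. The problem is securely computable: for both values of $y$, Alice sends $\mathbf 1\{X=y\}$ flipped independently with probability $b_y$.

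Given $Y$, the output is a fair bit whose two values have different posteriors. So $H=\log2$ and $\kappa=0$. Every atom contains $x=0$ and one vertex $v_y$ for each $y$, with
$$p_u(v_y)=\frac{p_u(0)}{2\,p(0|v_y)},\qquad p(0|v_y)\in\{b_y,1-b_y\},\qquad p(v_y)=\frac14.$$
Thus $\imath_u(v_1)\ne\imath_u(v_2)$, while $h$ is constant. The problem is unbalanced, and $0<r_S(\epsilon)<\infty$ for every $\epsilon\in(0,1)$.

**Example 2.** Let $X$ be a fair bit, and let $Y$ be $X$ erased with probability $1/2$. On an erasure, let $Z$ be $X$ flipped with probability $b\in(0,1/2)$. Otherwise let $Z$ be constant. Sending one noisy copy of $X$ is perfectly secure, and $\kappa>0$. On the two unerased vertices of either atom, $h=0$, while $\imath_u$ takes the values $\log 2b$ and $\log2(1-b)$. This problem is also unbalanced.

## IV. Proof of Theorem 1

**Achievability:** Since $G(r)\to1$, Theorem 2 gives $\delta_n(N_n)\to0$ whenever $(\log N_n-nH)/\sqrt n\to\infty$. Correctness follows by marginalizing. The leakage is zero under the ideal law. By continuity of conditional entropy, which is uniform in the conditioning alphabet [18], the real leakage is $O(n\delta_n+1)=o(n)$.

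**Converse:** We use the following lemma, proved in Appendix C.

**Lemma 4.** *Let $P,Q$ have the form (5), and suppose $D(\tilde P\|P)\le\Delta$ and $D(\tilde P\|Q)\le\Delta$. Order $[n]$ arbitrarily, and let $S_i$ be the set of predecessors of $i$. Then $V_i$ can be guessed from $(M,X_{S_i},Y_{S_i^c})$ with error probabilities under $\tilde P$ that sum to at most $C\Delta$.*

Adjoin to the real execution an event $E$, conditionally independent of $M$ given the inputs and output, such that
$$P(x^n,y^n,z^n,E)=\min\{P(x^n,y^n,z^n),\,p(x^n,y^n,z^n)\}.$$
For large $n$, $P(E)\ge c$ for a constant $c>0$. Let $\tilde P=P(\cdot|E)$. Then $\tilde P\le P/c$, its input-output marginal is at most $p/c$, and
$$c\,I_{\tilde P}(M;X^n|Y^n,\hat Z^n)\le I_P(M;X^n|Y^n,\hat Z^n)+\log2=o(n).$$
With the simulator $\tilde P_{M|Y^n\hat Z^n}$, both $D(\tilde P\|P)$ and $D(\tilde P\|Q)$ are therefore $o(n)$. This remains true after the output is mapped to $V^n$.

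All entropies below are under $\tilde P$. Lemma 4, Fano's inequality and concavity give $H(W^n|M,X^n,Y^n)=o(n)$. Also, $I(W^n;X^n|M,Y^n)\le D(\tilde P\|P)=O(1)$. Hence $H(W^n|M,Y^n)=o(n)$. On the other hand, $\tilde P_{V^n}\le p_{V^n}/c$ implies
$$H(W^n|Y^n)\ge\mathbb E_{\tilde P}\sum_ih(V_i)-\log\frac1c\ge nH-\frac{\kappa\sqrt n}c-\log\frac1c.$$
So $\log N_n\ge I(M;W^n|Y^n)\ge nH-o(n)$. ∎

## Appendix A. Details Omitted from Section II

*Proof of Lemma 1.* At a vertex $x$, an atom has exactly one edge for each $y$ with $p(y|x)>0$. At a vertex $v$, it has exactly one edge for each $x$ with $p(x|v)>0$. So if $\mathcal E_{u'}\subseteq\mathcal E_u$, the two atoms have the same edges at every vertex of $u'$. Connectedness gives $\mathcal E_{u'}=\mathcal E_u$. Definition 2 fixes the ratio of the masses of adjacent edges, so $p_{u'}=p_u$.

If $\lambda\in\Lambda$, the law $\lambda_up_u(x,v)p(z|v)$ has marginal $p_{XYZ}$ and satisfies (1).

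Conversely, let $U$ satisfy (1). For $(u,y,z)$ of positive probability,
$$p(x|u,y)=p(x|u,y,z)=p(x|y,z).$$
Hence $V$ is a function of $(U,Y)$, and the law of $(X,V)$ given $U=u$ satisfies the first three conditions of Definition 2. Its normalized restrictions to connected components are atoms. So $p_{XV}$ is a mixture of atoms. ∎

## Appendix B. Details Omitted from the Achievability Proof

*Proof of Lemma 2.* We drop the superscripts $n$. Let the codebook be a Poisson process of words with finite intensity $e^L\rho(db)$. Give each codeword an independent uniform bin in $[N]$. For each codeword define
$$
\begin{aligned}
\mu_1(b,x,v)&=e^{-L}p_b(x,v)\phi_b(x)\mathbf 1\{\imath_b(x)\le L-g\},\\
\mu_2(b,x,v)&=e^{-L}p_b(x,v)\psi_b(v)\mathbf 1\{\imath_b(v)\le L-g\}.
\end{aligned}
$$
Omitting an argument means summing over it.

The random variable $\mu_1(x)$ has mean at most $\bar P(x)$ and variance at most $Be^{-g}p(x)\bar P(x)$. Since $\sum_x\bar P(x)\le B$, Cauchy–Schwarz gives
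$$\mathbb E\sum_x\big(\mu_1(x)-p(x)\big)^+\le\epsilon_X+Be^{-g/2}. \tag{15}$$
The same bound holds for $\mu_2(v)$, with $\epsilon_V$ in place of $\epsilon_X$.

Alice chooses codeword $b$ with probability $\mu_1(b,x)/\max\{\mu_1(x),p(x)\}$ and sends its bin. With the remaining probability she sends an arbitrary message. The simulator acts in the same way, using $\mu_2$ and $v$. Bob looks in the received bin for codewords with $\imath_b(y)\ge L-\log N+g$. If there is exactly one, he outputs $(v_{u_i}(y_i))_i$. Otherwise his output is arbitrary.

The two normalizations remove mass $\sum_x(\mu_1(x)-p(x))^+$ from $\mu_1$ and mass $\sum_v(\mu_2(v)-p(v))^+$ from $\mu_2$. Up to these two losses, the overlap of the real and ideal laws is at least
$$\sum_{b,x,v}\min\{\mu_1,\mu_2\}(b,x,v)\,\mathbf 1\{\text{Bob decodes }b\text{ from its bin and }y\}. \tag{16}$$
By (2), $\imath_b(x)\le\imath_b(v)$ on the support of $p_b$. So on the event in the lemma, both truncations are inactive and $b$ passes Bob's test.

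For a fixed bin and a fixed $y$, the expected number of codewords passing the test is at most
$$t(y)=e^{-g}\int\frac{p_b(y)}{p(y)}\,d\rho,\qquad\text{and}\qquad\sum_yp(y)t(y)=e^{-g}.$$
Mecke's formula [19] states that $\mathbb E\sum_{b\in\mathcal P}F(b,\mathcal P\setminus b)=\int\mathbb EF(b,\mathcal P)\,m(db)$ for $F\geq0$ and a Poisson process $\mathcal P$ of intensity $m$. It shows that the expectation of (16) is at least the main term of the lemma minus
$$\sum_{x,y}\bar P(x)p(y|x)\min\{1,t(y)\}\le\epsilon_X+e^{-g}.$$
Subtract the two losses bounded by (15), and choose a codebook that is at least as good as the average. ∎

## Appendix C. Details Omitted from the Converses

*Proof of Lemma 4.* Let $F_i=(M,V^n,X_{S_i})$. The chain rule gives
$$\sum_i\mathbb E_{\tilde P}\,D\big(\tilde P_{X_i|F_i}\,\big\|\,P_{X_i|F_i}\big)\le\Delta,$$
and the same bound with $Q$ in place of $P$. Since $Q_{X_i|F_i}=p(\cdot|V_i)$, Pinsker's inequality and the triangle inequality yield
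$$\sum_i\mathbb E_{\tilde P}\big\|P_{X_i|F_i}-p(\cdot|V_i)\big\|^2\le2\Delta.$$
By (5), $P_{X_i|F_i}$ depends only on $(M,X_{S_i},Y_{S_i^c})$. Guess the value $v=(Y_i,w)$ for which $p(\cdot|v)$ is nearest to it. For each $y$, the finitely many candidates $p(\cdot|y,w)$ are distinct by the definition of $W$. Markov's inequality finishes the proof. ∎

The proof of Lemma 3 needs a stable version of Lemma 1. For a p.m.f. $q$ carried by the support of $p_{XV}$, define its *defect*
$$d(q)=D(q_{Y|X}\|p_{Y|X}|q_X)+D(q_{X|V}\|p_{X|V}|q_V)+\min_fq\big(V\ne f(Y)\big).$$
Here $f(y)$ ranges over the elements of $\mathcal V$ with first component $y$.

**Lemma 5.** *For every such $q$, there is a family $\mathcal A$ of vertex-disjoint atoms, possibly empty, such that:*

*(a) the $q$-mass outside $\bigcup_{u\in\mathcal A}\mathcal E_u$ is at most $Cd(q)$;*

*(b) $q(\mathcal E_u)\le Cq(x,v)$ for every $u\in\mathcal A$ and $(x,v)\in\mathcal E_u$.*

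*Proof.* Fix a minimizing $f$. Let $\zeta>0$ be a constant, chosen below, that is smaller than half of every positive $p(y|x)$ and $p(x|v)$. Form a directed graph on $\mathcal X\sqcup f(\mathcal Y)$ with vertex weights $q(x)$ and $q(v)$. It has an arc $x\to f(y)$ when $p(y|x)>0$, and an arc $v\to x$ when $p(x|v)>0$.

Call $x$ *good* if $q(x)>0$ and $|q(f(y)|x)-p(y|x)|\le\zeta$ for all $y$. Call $v$ *good* if $q(v)>0$ and $|q(x|v)-p(x|v)|\le\zeta$ for all $x$. By the Pinsker and Markov inequalities, the bad vertices have total weight at most $Cd(q)$.

Along an arc leaving a good vertex, the weight drops by at most a constant factor. Following a shortest path to a bad vertex, we see that the vertices from which a bad vertex is reachable also have total weight at most $Cd(q)$. Call the remaining vertices *safe*. No arc leaves the safe set.

Every arc between safe vertices is reversible. For an arc $v\to x$ this is immediate. For an arc $x\to v$, goodness gives $q(x,v)>0$, and hence $p(x|v)>0$. The safe set thus splits into connected components, each closed under arcs. Within a component, all edge masses are within a constant factor of one another.

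Normalize $q$ on the edges of one component. The result satisfies the linear equations
$$\pi(x,f(y))=\pi(x)\,p(y|x)=\pi(f(y))\,p(x|f(y))$$
on these edges, up to an error $O(\zeta)$. If the equations have no solution in the probability simplex on this edge set, their error is bounded below by compactness. There are finitely many edge sets, so we can fix $\zeta$ small enough to exclude all such cases.

Each component therefore has an exact solution. By connectedness, this solution is positive on all its edges, so it is an atom. Let $\mathcal A$ consist of these atoms. Property (b) was shown above. Property (a) holds because a pair $(x,v)$ outside their supports has either $x$ unsafe or $v\ne f(y)$. ∎

*Proof of Lemma 3.* Put $\Delta=\log(1/c)$, which bounds both $D(\tilde P\|P)$ and $D(\tilde P\|Q)$. Probabilities are under $\tilde P$ unless stated otherwise. All random sets are independent of the execution and are included in every conditioning.

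*Step 1: random subsets.* Let $S$ contain each index independently with probability $t$. Define
$$
\begin{aligned}
d_1(t)&=\sum_i\mathbb E\,D\big(\tilde P_{Y_i|M,X^n,Y_{S\setminus i}}\,\big\|\,p(\cdot|X_i)\big),\\
d_2(t)&=\sum_i\mathbb E\,D\big(\tilde P_{X_i|M,V^n,X_{S\setminus i}}\,\big\|\,p(\cdot|V_i)\big).
\end{aligned}
$$
Let $d_3(t)$ be the sum over $i$ of the least error probability in guessing $V_i$ from $(M,X_{S\setminus i},Y_{S^c\cup i})$.

Order the indices by independent uniform times in $[0,1]$. Given that $i$ has time $t$, its predecessors are distributed as $S\setminus i$. The chain rule and Lemma 4 therefore give
$$\int_0^1d_1\le\Delta,\qquad\int_0^1d_2\le\Delta,\qquad\int_0^1d_3\le C\Delta.$$
By convexity of divergence, $d_1$ and $d_2$ are nondecreasing. Thus $d_1(1-t)$ and $d_2(1-t)$ are at most $\Delta/t$. Stopping the chain rule at time $t$ also gives
$$
\begin{aligned}
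\mathbb E\,D\big(\tilde P_{Y_S|M,X^n}\,\big\|\,p_{Y_S|X_S}\big)&=\int_0^td_1\le t\Delta,\\
\mathbb E\,D\big(\tilde P_{X_S|M,V^n}\,\big\|\,p_{X_S|V_S}\big)&=\int_0^td_2\le t\Delta.
\end{aligned}\tag{17}
$$
By averaging, choose $t\in[n^{-1/8},2n^{-1/8}]$ with $d_3(t)+d_3(1-t)=O(n^{1/8})$.

*Step 2: local atoms agree.* Now let $S$ and $T$ be disjoint, with each index independently placed in $S$ with probability $t$ and in $T$ with probability $t$. Consider the three observations
$$\Omega_i^A=(M,X_{T^c\setminus i},Y_{T\setminus i}),\quad \Omega_i^B=(M,X_{S\setminus i},Y_{S^c\setminus i}),\quad \Omega_i^*=(M,X_{T^c\setminus i},Y_{S^c\setminus i}).$$
The third determines the other two. Let $q_i^A,q_i^B,q_i^*$ be the corresponding conditional laws of $(X_i,V_i)$. Convexity bounds the first two terms of the defect, and further observations can only reduce the third. So for each of the three choices,
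$$\sum_i\mathbb E\,d(q_i)\le d_1(1-t)+d_2(1-t)+d_3(t)+d_3(1-t)=O(n^{1/8}).$$

Lemma 5 supplies families $\mathcal A_i^A,\mathcal A_i^B,\mathcal A_i^*$. Let $O_i^A,O_i^B,O_i^*$ be the events that $(X_i,V_i)$ is an edge of no member of the respective family. By Lemma 5(a), their probabilities sum over $i$ to $O(n^{1/8})$.

Let $U_i^T$ be the member of $\mathcal A_i^A$ that has $X_i$ as a vertex. Let $\hat U_i^S$ be the member of $\mathcal A_i^B$ that has $V_i$ as a vertex. Use a fixed atom when there is no such member. Then $U^T$ is a function of $(T,M,X^n,Y_T)$, and $\hat U^S$ is a function of $(S,M,V^n,X_S)$. Call $i$ *regular* if $U_i^T=\hat U_i^S$ and $(X_i,V_i)$ is an edge of this atom.

Condition on $\Omega_i^*$, which fixes all three families. If $u\in\mathcal A_i^*\setminus\mathcal A_i^A$, then some edge of $u$ lies in no member of $\mathcal A_i^A$. Otherwise, connectedness and vertex-disjointness would put $\mathcal E_u$ inside a single member, contrary to Lemma 1. Lemma 5(b) now gives
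$$q_i^*(\mathcal E_u)\le C\,q_i^*(\mathcal E_u\cap O_i^A).$$
The same reasoning applies to $\mathcal A_i^B$. The index $i$ is regular whenever $(X_i,V_i)$ is an edge of an atom common to all three families. Hence
$$\Pr(i\text{ is irregular})\le\Pr(O_i^*)+C\Pr(O_i^A)+C\Pr(O_i^B).$$
By Markov's inequality, with probability $1-o(1)$ there are at most $k=n^{1/4}$ irregular indices.

*Step 3: removing the extra observations.* Take four disjoint random sets $S_1,S_2,T_1,T_2$, placing each index independently in each one with probability $t$. Apply Step 2 to all four pairs of an $S$-set and a $T$-set. With probability $1-o(1)$, the sequences $U^{T_1}$ and $U^{T_2}$ are within Hamming distance $2k$, and so are $\hat U^{S_1}$ and $\hat U^{S_2}$.

Apply (17) at density $2t$, together with Pinsker's inequality. The conditional law of $Y_{T_1\cup T_2}$ given $(M,X^n)$ is within $o(1)$, in expected total variation, of the product channel. So is the conditional law of $X_{S_1\cup S_2}$ given $(M,V^n)$. By averaging, fix the four sets so that all the bounds of this step hold together.

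Under the product channel, $U^{T_1}$ and $U^{T_2}$ are independent given $(M,X^n)$. They are still within distance $2k$ with probability $1-o(1)$. For each $(m,x^n)$, let $u^A(m,x^n)$ be the sequence most likely to be within distance $2k$ of $U^{T_1}$ under this channel. By independence, it does at least as well as the random choice $U^{T_2}$. So $u^A$ is within distance $2k$ of $U^{T_1}$ with probability $1-o(1)$ under the product channel, and hence also under $\tilde P$.

Obtain $u^B(m,v^n)$ from $\hat U^{S_1}$ in the same way. With probability $1-o(1)$, at most $2k+2k+k$ indices violate the conclusion of the lemma.

Finally, $\Lambda\ne\emptyset$ implies that every $x$ and every $v$ is a vertex of some atom. Whenever $x_i$ is not a vertex of $u_i^A$, replace $u_i^A$ by an atom containing $x_i$. Do the same for $u_i^B$ and $v_i$. This changes only indices that were already exceptional. ∎
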